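# A Shorter Solution to Coxeter's Integral Problem

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Coxeter [2] asked for a proof, using neither geometry nor a computer, of the evaluation

$$\int_1^6 \frac{\operatorname{arcsec} t}{(t+2)\sqrt{t+1}}\left[\frac{1}{\sqrt{t+3}}+2\right] dt = \frac{2\pi^2}{15}. \tag{1}$$

He had obtained it by cutting a spherical orthoscheme into three pieces [3]. Wagner [6] solved the problem by proving the one-parameter identity (2) below. (His note is one of nine unrelated articles in its journal issue, and the only one treated here.) I know of no other non-geometric proof.

Wagner differentiates both sides of (2) with respect to the parameter. This leaves three new integrals to be evaluated. The first takes two substitutions and an integration by parts. The other two come from a partial fraction decomposition, and one of them requires a quoted three-parameter integral formula. In the proof given here, none of the integrands in (2) is differentiated with respect to the parameter, and the only integral to be evaluated is $\int dv/(1+\varepsilon v)$. We write both sides in terms of one function $W$, whose differential follows from $\log xy=\log x+\log y$, and then apply the chain rule.

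The function $W$ is classical. For acute angles it is twice the volume of a spherical orthoscheme, and formula (4) below is Schläfli's differential formula [5]. Its description by an auxiliary parameter goes back to Lobachevsky and Coxeter (see [1]). The closest source for part (a) of Section 2 is Derevnin and Mednykh [4, Propositions 5 and 6], who use an equivalent arctangent integral and an equivalent product identity. Formula (8) mirrors Coxeter's trisection, and the factor 6 in part (c) reflects a dissection which, as I recall, is due to Schläfli. The common derivative of the two sides of (2) was found by Wagner. The contribution of this note is to combine these ideas into a short argument, which uses no geometry and no result from the works cited.

Put $\alpha_*=\arccos\sqrt{2/3}$, so that $\sin^2\alpha_*=\frac13$. We prove Wagner's identity on its whole range: *for $\alpha_*\le\alpha\le\frac\pi2$,*

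$$\begin{aligned}
&\int_{\frac12\cot^2\alpha}^{1} \frac{\arccos x}{(2x+1)\sqrt{x+1}}\left[\frac{\sqrt2\cos\alpha}{\sqrt{2x\sin^2\alpha-\cos2\alpha}}+\frac{2}{\sqrt x}\right]dx\\
&\qquad=\frac25\int_{\alpha_0}^{\alpha}\arccos\left(\frac{\cos2\alpha\,(\sin^2t+\cos2\alpha)}{\sin^2t-\cos^22\alpha}\right)dt\\
&\qquad\quad-\frac25\int_{\alpha_*}^{\alpha}\arccos\left(\frac{\cos2t}{1-2\cos2t}\right)dt+\frac{8\pi}{5}\Big(\alpha-\frac\pi4\Big)_+,
\end{aligned}\tag{2}$$

*where $\alpha_0=\arccos\big(\cot\alpha\sqrt{1-2\cos2\alpha}\big)$ and $y_+=\max(y,0)$.*

Equation (1) is the case $\alpha=\frac\pi3$. The two integrals on the right then have the same limits and the same integrand, which leaves $\frac{8\pi}5\cdot\frac\pi{12}=\frac{2\pi^2}{15}$. The left side becomes Coxeter's integral on putting $x=1/t$.

Both sides of (2) are continuous in $\alpha$, by dominated convergence. Indeed, the limits of integration are continuous, the integrands on the right lie in $[0,\pi]$, and the bracket on the left is at most $\sqrt2\cot\alpha+2/\sqrt x\le4/\sqrt x$. It therefore suffices to prove (2) for $\alpha_*<\alpha<\frac\pi2$, $\alpha\ne\frac\pi4$. We shall show that each side equals $4H(\alpha)$, where

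$$H(\alpha)=\int_{\alpha_*}^{\alpha}h(t)\,dt,\qquad h(t)=\arctan\sqrt{2-\cot^2t}=\arctan\frac{\sqrt{3\sin^2t-1}}{\sin t}.$$

## 2. VERIFICATION OF (2) BY THE CHAIN RULE

**(a)** We begin with the function $W$. Throughout, $\arctan$ takes its values in $(-\frac\pi2,\frac\pi2)$. Let

$$T(\theta,D)=\int_0^\theta\arctan(D\tan u)\,du\qquad(0\le\theta\le\pi,\ D\ge0).$$

By bounded convergence $T$ is continuous, and $T(\theta,0)=0$. For $D>0$ and $\varepsilon=D^2-1$,

$$\frac{\partial T}{\partial D}=\int_0^\theta\frac{\sin u\cos u}{1+\varepsilon\sin^2u}\,du=\frac{\log(1+\varepsilon\sin^2\theta)}{2\varepsilon},\tag{3}$$

where the last expression means $\frac12\sin^2\theta$ if $\varepsilon=0$. In particular, $T$ is continuously differentiable where $D>0$ and $\theta\ne\frac\pi2$.

Call a triple $(a,b,c)$ *admissible* if $0<a,c<\frac\pi2$, $0<b<\pi$ and $\sin a\sin c\ge|\cos b|$. For such a triple put

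$$D=\frac{\sqrt{\sin^2a\sin^2c-\cos^2b}}{\cos a\cos c},$$

$$W(a,b,c)=T(b,D)-T\big(\tfrac\pi2-a,D\big)-T\big(\tfrac\pi2-c,D\big).$$

Then $W$ is continuous and vanishes when $D=0$. We claim that, where $D>0$ and $b\ne\frac\pi2$,

$$dW=A\,da+B\,db+C\,dc,\tag{4}$$

with

$$A=\arctan(D\cot a),\qquad B=\arctan(D\tan b),\qquad C=\arctan(D\cot c).$$

These three terms come from varying the upper limits of integration, so we need only check that the coefficient of $dD$ is zero. The definition of $D$ can be written as

$$\sin^2b=\cos^2a+\cos^2c+\varepsilon\cos^2a\cos^2c.$$

By (3), this settles the case $\varepsilon=0$. It also gives

$$1+\varepsilon\sin^2b=(1+\varepsilon\cos^2a)(1+\varepsilon\cos^2c),$$

so for $\varepsilon\ne0$ the three logarithms supplied by (3) cancel. This proves (4).

Now fix $b\ne\frac\pi2$ and $c$, and integrate (4) in the first variable, starting from the value $a_0=\arcsin(|\cos b|/\sin c)$ at which $D=0$. This gives

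$$W(a,b,c)=\int_{a_0}^aA(t,b,c)\,dt.\tag{5}$$

Here $0\le A<\frac\pi2$, and $\cos^2A=1/(1+\tan^2A)$ gives

$$\cos^2A(t,b,c)=\frac{\cos^2c\,\sin^2t}{\sin^2t-\cos^2b}.\tag{6}$$

**(b)** Next we treat the left side $L$ of (2). Let $\alpha_*\le\alpha<\frac\pi2$ and write $s=\sin\alpha$. For $b=\alpha$ and for $b=\frac\pi4$, define $a\in(0,\frac\pi2)$ by

$$\sin^2a=(1+s^2)\cos^2b.$$

The triple $(a,b,\frac\pi3)$ is admissible, with

$$D=\frac{\cos b}{\cos a}\sqrt{3s^2-1}.\tag{7}$$

In (5) substitute $x=\cos2A(t,b,\frac\pi3)$. By (6),

$$2x+2=\frac{\sin^2t}{\sin^2t-\cos^2b},$$

so $x$ decreases from $1$ to $\frac12\cot^2\alpha$ as $t$ runs from $a_0$ to $a$. Solving for $t$, we find

$$\sin^2t=\frac{2x+2}{2x+1}\cos^2b,\qquad \cos^2t=\frac{2x\sin^2b-\cos2b}{2x+1},\qquad \sin t\cos t\,dt=-\frac{\cos^2b\;dx}{(2x+1)^2}.$$

Hence

$$4W\big(a,b,\tfrac\pi3\big)=\int_{\frac12\cot^2\alpha}^1\frac{\arccos x}{(2x+1)\sqrt{x+1}}\cdot\frac{\sqrt2\cos b}{\sqrt{2x\sin^2b-\cos2b}}\,dx.$$

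For $b=\frac\pi4$ the last factor is $1/\sqrt x$. Writing $p$ and $q$ for the values of $a$ that belong to $b=\alpha$ and $b=\frac\pi4$, we obtain

$$L=4W\big(p,\alpha,\tfrac\pi3\big)+8W\big(q,\tfrac\pi4,\tfrac\pi3\big).\tag{8}$$

By their definition, $\cos p=s^2=-\cos2q$, so $p+2q=\pi$. Both triples in (8) have the same angle $A$, namely $\frac12\arccos(\frac12\cot^2\alpha)$. For the first triple, (7) gives $D\tan\alpha=\sqrt{3s^2-1}/s$, that is, $B=h(\alpha)$. Thus, for $\alpha>\alpha_*$, (4) yields

$$dL=4A\,d(p+2q)+4h(\alpha)\,d\alpha=4h(\alpha)\,d\alpha.$$

Since $L$ vanishes at $\alpha_*$, we conclude that $L=4H(\alpha)$.

**(c)** It remains to treat the right side $R$ of (2). Its second integral is $2H(\alpha)$, because

$$\cos2h(t)=\frac{\cot^2t-1}{3-\cot^2t}=\frac{\cos2t}{1-2\cos2t}.$$

For the first integral, use the triple $(\alpha,2\alpha,\alpha)$. Since $s^4-\cos^22\alpha=(3s^2-1)\cos^2\alpha$, it is admissible for $\alpha_*\le\alpha<\frac\pi2$, with

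$$D=\tan\alpha\,\tan h,\qquad h=h(\alpha).$$

For $\alpha\ne\frac\pi4$, formula (6) and the definition of $a_0$ give

$$\cos2A(t,2\alpha,\alpha)=\frac{\cos2\alpha\,(\sin^2t+\cos2\alpha)}{\sin^2t-\cos^22\alpha},$$

$$\cos^2a_0=1-\frac{\cos^22\alpha}{s^2}=\cot^2\alpha\,(1-2\cos2\alpha).$$

So $a_0=\alpha_0$, and by (5) the first integral is $2W(\alpha,2\alpha,\alpha)$.

At this triple $A=C=h$. Since $1-\tan^2h=\cot^2\alpha-1$, we also have

$$\tan B=D\tan2\alpha=\frac{2\tan h}{\cot^2\alpha-1}=\tan2h.$$

As $h$ is strictly increasing and $h(\frac\pi4)=\frac\pi4$, this means that $B=2h$ for $\alpha<\frac\pi4$ and $B=2h-\pi$ for $\alpha>\frac\pi4$. By (4), the derivative of $W(\alpha,2\alpha,\alpha)$ is $A+2B+C$, which equals $6h$ on $(\alpha_*,\frac\pi4)$ and $6h-2\pi$ on $(\frac\pi4,\frac\pi2)$. The function $W(\alpha,2\alpha,\alpha)$ is continuous on $[\alpha_*,\frac\pi2)$ and vanishes at $\alpha_*$, where $D=0$. Therefore

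$$W(\alpha,2\alpha,\alpha)=6H(\alpha)-2\pi\Big(\alpha-\frac\pi4\Big)_+,$$

and

$$R=\frac25\Big[12H(\alpha)-4\pi\Big(\alpha-\frac\pi4\Big)_+-2H(\alpha)\Big]+\frac{8\pi}5\Big(\alpha-\frac\pi4\Big)_+=4H(\alpha).$$

Thus $L=R$, which establishes (2), and with it (1).
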